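# A Sharp Trade-off between Completeness and Chance-Level Bias in Unsupervised Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyer et al. (2019) showed that a widely used parsing algorithm is incomplete and favours right-branching trees, and they suggested scoring gaps or spans instead of words. We ask how far any such repair can go. Define the bias of a parser as the range, over binary gold trees, of its expected unlabeled F1 on random scores. We show (1) that a parser with no bias on $n\ge4$ words gives positive probability to at most $(n+1)2^{n-4}$ of the roughly $4^n$ binary trees, and that this bound is attained; and (2) that the price of wider coverage can be determined as $n\to\infty$. The least bias compatible with overlap $\omega$ with the uniform distribution on trees is $(0.1484\ldots)\,\omega$. The greatest entropy compatible with a small bias $\beta$ is $1+2\beta\log_2(e/\beta)+o(\beta)$ bits per word. Both suggested repairs remain biased on long sentences when their scores are continuous and i.i.d., and gap scoring is then more biased than the parser it replaces.

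## 1 Introduction

Work on unsupervised parsing often obtains a tree by passing scores from a language model to a fixed parsing algorithm. Dyer et al. (2019) pointed out that the algorithm can earn some of the resulting F1 by itself. They analyzed the parser of Shen et al. (2018a), which they named the $\overline{\mathrm{COO}}$ parser, and found two defects: it cannot produce most binary trees, and on random scores it prefers right-branching ones. They observed that both defects can be removed by scoring the gaps between words, or whole spans.

Their larger concern was that an evaluation should be language agnostic. Symmetry between left and right does not ensure this, since trees also differ in how balanced and how centre-embedded they are. The full requirement is that a parser given no information should do equally well whichever tree is correct.

We establish two things about this requirement. First, it conflicts with completeness on every sentence of five or more words. We determine exactly which trees an unbiased parser can produce, and we find sharp asymptotic trade-offs between bias and coverage (§4). These results hold for every algorithm that returns binary trees. Second, we prove lower bounds on the bias of the two suggested repairs under natural noise models (§5). For gap scores computed from a window of $k$ independent inputs, the bound is asymptotically sharp in $k$.

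It follows that the confound identified by Dyer et al. cannot be eliminated by choosing a better complete parser. It has to be accounted for in the evaluation.

## 2 Parsers and Their Priors

Fix a sentence length $n\ge4$. A span $[i,j]$ is *proper* if its length is between $2$ and $n-1$. We identify a binary tree with its set of $n-2$ proper constituents. The number of trees is the Catalan number $C_{n-1}$. The unlabeled F1 of a tree $T$ against a binary gold tree $G$ is $|T\cap G|/(n-2)$. Counting the whole sentence as a constituent would only multiply the biases below by $(n-2)/(n-1)$.

A parser run on random scores returns a random tree, whose distribution $\mu$ we call its *prior*. Write $\mu[S]$ for the probability that the span $S$ is a constituent. The *chance score* against $G$ and the *bias* are

$$F_\mu(G)=\frac1{n-2}\sum_{S\in G}\mu[S],\qquad B(\mu)=\max_G F_\mu(G)-\min_G F_\mu(G).$$

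The prior is *unbiased* if $B(\mu)=0$, and *complete* if every tree has positive probability. Dyer et al. consider a parser that uses only the order of its scores, with all orders equally likely. In that setting, the prior is complete exactly when the parser can produce every tree.

We use the classical correspondence between trees and triangulations. Place the word boundaries $0,1,\dots,n$ around a convex polygon, and draw $[i,j]$ as the chord from $i-1$ to $j$. Proper spans become diagonals and trees become triangulations. In particular, a tree can be *rotated* by any of the $n+1$ rotations of the polygon.

Fig. 1 defines a parser that commutes with these rotations. We call it the *wheel parser*, and write $W_n$ for its prior when all orders of the scores are equally likely. We write $U_n$ for the uniform distribution on trees.

$$
\begin{array}{lcl}
\textbf{Premise} & \dfrac{}{(v-1,\;v+1)} & v=\arg\max_i s_i\\[2.5ex]
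\text{LEFT} & \dfrac{(a,\;b)}{(a-1,\;b)} & s_a>s_b\\[2.5ex]
\text{RIGHT} & \dfrac{(a,\;b)}{(a,\;b+1)} & s_b>s_a
\end{array}
$$

*Figure 1: The wheel parser. The input is one score for each boundary $0,\dots,n$, and indices are taken modulo $n+1$. An item $(a,b)$ is the chord between $a$ and $b$. The first $n-2$ items derived form the parse.*

## 3 Chance Scores of Familiar Parsers

Before turning to general bounds, we compare four priors. The first is that of the right-branching (R) variant of the $\overline{\mathrm{COO}}$ parser. The second is that of the *gap parser*, which recursively splits each span at its highest-scoring gap (Shen et al., 2018b). Both are run on uniformly ordered scores. The other two are $U_n$ and $W_n$.

| Prior | Left-branching | Right-branching | Centre-embedded | Balanced | Bias as $n\to\infty$ |
|---|---|---|---|---|---|
| R-$\overline{\mathrm{COO}}$ | 13.43 | 26.87 | 6.25 | 25.95 | 15.49 |
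| Gap | 16.56 | 16.56 | 6.67 | 28.21 | 19.57 |
| Uniform | 11.76 | 11.76 | 11.76 | 19.73 | 14.85 |
| Wheel | 11.76 | 11.76 | 11.76 | 11.76 | 0 |

*Table 1: Chance F1 against four gold trees on 16 words, and limiting bias, in percentage points. The values come from exact formulas (Appendix A).*

Three points stand out. First, gap scoring removes the difference between left and right but increases the limiting bias. Second, the uniform distribution is itself substantially biased. Third, direction matters little on long sentences. For the $\overline{\mathrm{COO}}$ parser, the difference between the right- and left-branching gold trees is $O(\log n/n)$. The bias that survives is a preference for balanced trees.

## 4 Analysis of the Trade-off

We measure coverage in three ways: by the support of the prior (§4.1), by its overlap with the uniform distribution (§4.2), and by its entropy (§4.3). All proofs are in Appendix B.

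### 4.1 Support

Call a constituent a *fork* if both of its children have at least two words. Call a tree *thin* if it has no fork except possibly the whole sentence.

**Proposition 1.** *Let $n\ge4$. A prior is unbiased if and only if $\mu[S]=2/(n+1)$ for every proper span $S$. An unbiased prior gives positive probability only to thin trees, of which there are $(n+1)2^{n-4}$. The prior $W_n$ is unbiased and gives positive probability to all of them.*

Thus no prior is both complete and unbiased when $n\ge5$. For example, every unbiased prior excludes

> *(((old dogs) (chase cats)) sometimes).*

On five words, an unbiased prior reaches at most 12 of the 14 trees, whereas the $\overline{\mathrm{COO}}$ parser reaches 13. On ten words it reaches at most 704 of 4862.

### 4.2 Overlap with the uniform distribution

Support is a fragile measure. Mixing a little of $U_n$ into $W_n$ gives a complete prior of small bias, although it rarely produces a tree that is not thin. A more robust measure is the *overlap*

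$$\sum_T\min\{\mu(T),U_n(T)\},$$

which is one minus the total variation distance from $U_n$.

**Proposition 2.** *For every $\omega\in[0,1]$, the least bias of a prior with overlap at least $\omega$ tends to $\beta_*\omega$ as $n\to\infty$, where*

$$\beta_*=\sum_{r\ge1}2^{-r}\,\frac{C_{2^r-1}}{4^{2^r-1}}=0.1484\ldots$$

*The mixture $\omega U_n+(1-\omega)W_n$ attains this limit.*

On long sentences, then, halving the bias of the uniform distribution requires moving half of its mass.

### 4.3 Entropy

A prior can be far from uniform and still be spread over many trees. Let $H$ denote entropy and $H_2$ the binary entropy function. All logarithms are to base 2. Define

$$h(\beta)=\sup\Big\{\limsup_n \frac{H(\mu_n)}n\;:\;\limsup_n B(\mu_n)\le\beta\Big\},$$

where $\mu_n$ is a prior on $n$-word trees. With no restriction on bias, two bits per word are available.

**Proposition 3.** *For $0\le\beta\le1/8$ we have $1\le h(\beta)\le1+H_2(4\beta)$. In particular $h(0)=1$. As $\beta\to0$,*

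$$h(\beta)=1+2\beta\log\frac e\beta+o(\beta).$$

One bit per word is therefore a threshold. It can be reached with no bias, but any higher rate forces a bias that does not vanish with sentence length.

The mixture of Proposition 2 is not optimal here, since it gains only $O(\beta)$ bits per word. Our construction instead uses long chains with occasional side branches. Two-word, three-word and long branches occur equally often.

## 5 Limits of the Potential Fixes

We now consider the two repairs suggested by Dyer et al. For gap scoring, Tab. 1 settles the case of independent scores. However, a scorer that reads a window of words can produce dependent scores even when the words are independent, and this dependence could be designed to reduce the bias. The next result says how much can be gained.

**Proposition 4.** *Run the gap parser on scores $s_i=f(\xi_i,\dots,\xi_{i+k-1})$. Assume that the $\xi_i$ are i.i.d., that neither their law nor $f$ depends on $n$, and that the scores are almost surely distinct. Then*

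$$\liminf_n B(\mu_n)\ \ge\ b_k:=\sum_{\ell\ge2}\frac{2}{\ell(\ell+1)}\cdot\frac{k+1}{(k+\ell-1)(k+\ell)}.$$

*For every $\varepsilon>0$, some such scorer has $\limsup_n B(\mu_n)\le1/(k+2)+\varepsilon$. Moreover, $kb_k\to1$ as $k\to\infty$.*

The best possible bias with a window of width $k$ is therefore asymptotic to $1/k$. The assumption on ties permits random tie-breaking, since the tie-breaking noise can be included in the $\xi_i$.

For span scoring, we consider unlabeled versions of the two decoders of Stern et al. (2017). The *chart* decoder returns the tree of greatest total score. The *top-down* decoder recursively chooses the split whose two parts have the greatest total score.

**Proposition 5.** *Give all spans, including single words, i.i.d. scores from any distribution without atoms. The chart decoder has $\liminf_n B(\mu_n)\ge0.0058$. The top-down decoder has $\liminf_n B(\mu_n)\ge c_0$, where $c_0>0$ is an absolute constant.*

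We do not claim that these constants are sharp, and our $c_0$ is very small. The conclusion is that no choice of score distribution, however skewed or heavy-tailed, makes the bias vanish. For the chart decoder, the reason is that its prior asymptotically has at least $\frac12\log5\approx1.16$ bits per word, which exceeds the threshold of Proposition 3.

## 6 Related Work

Li et al. (2020) measure branching bias by comparing a language with its reversal, and find almost none in the gap parser on random scores. This agrees with Tab. 1, because reversal cannot expose a preference for balance. They also suspect such a preference in one of their decoders. Ishii and Miyao (2023) construct raw texts that expose the branching bias of trained models. Li and Risteski (2021) prove that scorers with limited context cannot represent the best parses of certain grammars. None of these papers bounds the bias of all parsers.

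The closest precedent is in phylogenetics. Steel and Pickett (2006) showed that no label-invariant prior on binary trees with five or more taxa makes all clades equally likely, and Velasco (2007) removed the invariance assumption. Our leaves are ordered, and the outcome is different: such priors exist, but their support is restricted. In unconstrained undirected dependency parsing there is no conflict, since a uniformly random tree contains each edge with probability $2/n$ (see Ferrer-i-Cancho et al., 2026).

Several of our tools are known. Thin trees are the two-eared triangulations counted by Hurtado and Noy (1996). Asinowski and Regev (2016) study how they share diagonals with other triangulations. Rotating a zigzag to cover all chords is the standard book embedding of a complete graph (Bernhart and Kainen, 1979). The inequality in Lemma 2 is a form of the optimality of Huffman trees for concave costs (Glassey and Karp, 1976). The proof of Proposition 4 wraps a window around a cycle, a device used by Kille et al. (2025) to bound the density of sequence sampling schemes.

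## 7 Discussion

The repairs proposed by Dyer et al. do restore completeness and left–right symmetry. Our results show that the natural next step, a complete parser whose chance score does not depend on the gold tree, is impossible.

Our notion of bias is a worst case over binary gold trees, and Propositions 2–5 are asymptotic. We have not measured how much of this range separates actual treebanks, although Tab. 1 shows large differences between tree shapes at an ordinary sentence length. We also do not propose the wheel parser as a model of syntax, since natural sentences often contain embedded forks.

A parser that can analyze all such sentences will favour some of them by chance. Reported F1 should therefore be accompanied by the chance score of the same parser against the same gold trees.

## References

- A. Asinowski and A. Regev. 2016. Triangulations with few ears: symmetry classes and disjointness. *Integers* 16, A5.
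- F. Bernhart and P. C. Kainen. 1979. The book thickness of a graph. *J. Combin. Theory B* 27.
- C. Dyer, G. Melis, and P. Blunsom. 2019. A critical analysis of biased parsers in unsupervised parsing. arXiv:1909.09428.
- R. Ferrer-i-Cancho, C. Hobaiter, T. Bergman, and M. Gustison. 2026. On the feasibility of dependency parsing of non-human sequences without a gold standard. arXiv:2607.06542.
- C. R. Glassey and R. M. Karp. 1976. On the optimality of Huffman trees. *SIAM J. Appl. Math.* 31.
- F. Hurtado and M. Noy. 1996. Ears of triangulations and Catalan numbers. *Discrete Math.* 149.
- T. Ishii and Y. Miyao. 2023. Tree-shape uncertainty for analyzing the inherent branching bias of unsupervised parsing models. *CoNLL*.
- B. Kille et al. 2025. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics* 41.
- H. Li, L. Liu, G. Huang, and S. Shi. 2020. On the branching bias of syntax extracted from pre-trained language models. arXiv:2010.02448.
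- Y. Li and A. Risteski. 2021. The limitations of limited context for constituency parsing. arXiv:2106.01580.
- Y. Shen et al. 2018a. Neural language modeling by jointly learning syntax and lexicon. *ICLR*.
- Y. Shen et al. 2018b. Straight to the tree: constituency parsing with neural syntactic distance. *ACL*.
- M. Steel and K. M. Pickett. 2006. On the impossibility of uniform priors on clades. *Mol. Phylogenet. Evol.* 39.
- M. Stern, J. Andreas, and D. Klein. 2017. A minimal span-based neural constituency parser. *ACL*.
- J. D. Velasco. 2007. Why non-uniform priors on clades are both unavoidable and unobjectionable. *Mol. Phylogenet. Evol.* 45.

## A Details of Table 1

Call a span *interior* if it touches neither end of the sentence. The gap parser makes a span a constituent exactly when each gap bounding it outscores all gaps inside it.

The R-$\overline{\mathrm{COO}}$ parser finds the highest-scoring word of a span and recurses on the material to its left and to its right. When both parts are nonempty, it also brackets that word with the right part. Put $s_0=s_{n+1}=\infty$. A proper span $[i,j]$ is then a constituent exactly when $s_{j+1}$ exceeds $s_i,\dots,s_j$ and the largest of $s_{i-1},\dots,s_j$ is $s_{i-1}$ or $s_i$.

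For a span of length $\ell$, these descriptions give the following probabilities.

| | Left edge | Interior | Right edge |
|---|---|---|---|
| R-$\overline{\mathrm{COO}}$ | $\frac1{\ell+1}$ | $\frac3{(\ell+1)(\ell+2)}$ | $\frac2{\ell+1}$ |
| Gap | $\frac1\ell$ | $\frac2{\ell(\ell+1)}$ | $\frac1\ell$ |

Under $U_n$, contracting the span to a single word shows that its probability is $C_{\ell-1}C_{n-\ell}/C_{n-1}$.

The centre-embedded tree has constituents $[1,15],[2,15],[2,14],[3,14],\dots$. The first two limits in Tab. 1 follow from Lemma 2 below, with $p(\ell)$ the interior probability. The other two follow from Propositions 2 and 1.

## B Proofs of Propositions

Write $N_\ell(T)$ for the number of proper constituents of length $\ell$, and $j(T)$ for the number of forks. Deleting the single words from $T$ leaves a tree whose leaves are the two-word constituents and whose binary nodes are the forks. Hence $N_2=j+1$.

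### B.1 Proof of Proposition 1

**Part 1: necessity.** Two crossing diagonals determine a quadrilateral. Triangulating the rest of the polygon gives two gold trees that differ only in these diagonals. An unbiased prior must therefore give the two diagonals equal probability.

Call a diagonal *short* if it cuts off a single vertex. Consecutive short diagonals cross, and every diagonal crosses a short one. So all diagonals have the same probability. There are $(n+1)(n-2)/2$ diagonals and their probabilities sum to $n-2$, so each has probability $2/(n+1)$. Conversely, equal probabilities clearly give zero bias.

The $n+1$ short diagonals are the spans of length $2$ or $n-1$. We have $N_{n-1}=0$ if the root is a fork, and $N_{n-1}=1$ otherwise. The number of short diagonals of a tree is thus

$$N_2+N_{n-1}=2+\#\{\text{forks other than the root}\}.$$

Under an unbiased prior, the left side has expectation $(n+1)\cdot2/(n+1)=2$. The tree is therefore almost surely thin.

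There are $2^{a-2}$ fork-free trees on $a\ge2$ words. So the number of thin trees is $2^{n-2}+(n-3)2^{n-4}=(n+1)2^{n-4}$.

**Part 2: construction.** Thin trees are those with exactly two short diagonals, so rotation preserves thinness. A thin tree can be rotated until one of its short diagonals is a span of length $n-1$, and it is then fork-free. The thin trees are thus exactly the rotations of fork-free trees.

The wheel parser grows an arc by one step at a time, so it always returns a rotation of a fork-free tree. Any such tree is obtained by giving decreasing scores to the vertices in the order in which they should enter the interior of the arc, and lower scores to the remaining vertices.

The diagonals of lengths $\ell$ and $n+1-\ell$ form one orbit under rotation. Hence a uniformly random rotation of $T$ contains a given span of length $\ell$ with probability

$$\frac{N_\ell(T)+N_{n+1-\ell}(T)}{n+1}.\tag{1}$$

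This includes the case $\ell=(n+1)/2$, where the orbit has $(n+1)/2$ elements. For a fork-free tree, (1) equals $2/(n+1)$. So every rotation-invariant prior on thin trees is unbiased, and $W_n$ is such a prior. ∎

### B.2 Two lemmas

Define

$$c(T)=\sum_{r\ge1}2^{-r}N_{2^r}(T).$$

**Lemma 1.** *Every prior satisfies $\min_GF_\mu(G)\le2/(n+1)$ and $\max_GF_\mu(G)\ge \mathbb E\,c(T)/(n-2)$. Consequently,*

$$\mathbb E\,c(T)\le nB(\mu)+2.\tag{2}$$

*Proof.* For the first bound, draw $G$ from $W_n$. Each constituent of $T$ lies in $G$ with probability $2/(n+1)$.

For the second, choose $x$ uniformly modulo a power of two exceeding $n$. For each $r\ge1$, take all proper spans of length $2^r$ whose last position is congruent to $x$ modulo $2^r$. These spans do not cross, so they extend to a tree $G_x$. Each proper span of length $2^r$ lies in $G_x$ with probability at least $2^{-r}$. Averaging $F_\mu(G_x)$ over $x$ gives the bound. ∎

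**Lemma 2.** *Let $p(2),p(3),\dots$ be a convex sequence tending to $0$. Suppose that for every $\eta>0$ there is a $K$ such that, for all large $n$, no tree has more than $K$ proper constituents $S$ with $|\mu_n[S]-p(|S|)|>\eta$. Then*

$$B(\mu_n)\to\sum_{r\ge1}2^{-r}p(2^r).$$

*Proof.* The minimum chance score tends to $0$ by Lemma 1. By hypothesis,

$$F_{\mu_n}(G)=\frac1n\sum_{S\in G}p(|S|)+o(1)$$

uniformly in $G$. The tree $G_x$ has at least $n/2^r-2$ constituents of length $2^r$, which gives the lower bound.

For the upper bound, it suffices to show that

$$\sum_{S\in G}p(|S|)\le n\sum_{r\ge1}2^{-r}p(2^r).$$

Summing twice by parts gives

$$p(\ell)=\sum_{M\ge3}\big(p(M-1)-2p(M)+p(M+1)\big)\,(M-\ell)_+,$$

with nonnegative coefficients. So we may assume that $p(\ell)=(M-\ell)_+$.

The maximal subtrees with at most $M$ words partition the sentence. Consider one with $a$ words, at depths $d_1,\dots,d_a$ within it. Its $a-1$ multiword constituents have total length $\sum_i d_i$, and $\sum_i2^{-d_i}=1$. Its contribution is therefore at most

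$$M(a-1)-\sum_id_i=\sum_{i=1}^a\sum_{r=1}^{d_i}2^{-r}(M-2^r)\le a\sum_{r\ge1}2^{-r}(M-2^r)_+.$$

Summing over the subtrees proves the claim. ∎

### B.3 Proof of Proposition 2

Put $u(\ell)=C_{\ell-1}/4^{\ell-1}$ and $q_n(\ell)=C_{\ell-1}C_{n-\ell}/C_{n-1}$. For fixed $\ell$, we have $q_n(\ell)\to u(\ell)$.

**Part 1: lower bound.** Under $U_n$, we have $\mathbb E N_\ell/n\to u(\ell)$. Two distinct spans of length $\ell$ can both be constituents only if they are disjoint. In that case they occur together with probability

$$C_{\ell-1}^2C_{n-2\ell+1}/C_{n-1}\to u(\ell)^2.$$

So the variance of $N_\ell/n$ tends to $0$, and $N_\ell/n\to u(\ell)$ in probability.

Fix $0<\eta<\beta_*$ and let $A=\{T:c(T)\ge(\beta_*-\eta)n\}$. Truncating the series for $c$ shows that $U_n(A)\to1$. A prior with overlap at least $\omega$ satisfies

$$\mu(A)\ge\omega-U_n(A^c)=\omega-o(1).$$

By (2), its bias is at least $(\beta_*-\eta)\omega-o(1)$. Now let $\eta\to0$.

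**Part 2: construction.** The ratios $C_{m+1}/C_m$ increase, so $u$ and $q_n$ are log-convex, and hence convex. Also $u(\ell)\to0$ and $q_n(\ell)=q_n(n+1-\ell)$. It follows that $q_n(\ell)\le q_n(L)$ for $L\le\ell\le n+1-L$. For large $n$, a tree has at most $L$ constituents longer than $n+1-L$.

Taking $L$ large verifies the hypothesis of Lemma 2 with $p=u$, so $B(U_n)\to\beta_*$. The mixture $\omega U_n+(1-\omega)W_n$ has overlap at least $\omega$. Since the chance score of $W_n$ is constant, the mixture has bias exactly $\omega B(U_n)$. ∎

### B.4 Proof of Proposition 3

Both upper bounds use Gibbs' inequality: for any positive weights $w$,

$$H(\mu)\le\log\sum_Tw(T)-\mathbb E\log w(T).\tag{3}$$

**Part 1: the explicit bounds.** The uniform prior on thin trees is rotation invariant, and so is unbiased. This gives $h(\beta)\ge1$.

The number of trees with $a\ge2$ words and $j$ forks is

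$$\binom{a-2}{2j}C_j\,2^{a-2-2j}.$$

To verify this classical count, list the $a-1$ multiword constituents in preorder. The last has two words. Among the others, choose the $2j$ that are forks or two-word constituents. Together with the last, they form a binary tree in one of $C_j$ ways. Each remaining constituent has a single-word child on the left or on the right.

Since $C_j\le4^j$, for $x>0$ we obtain

$$\sum_{T\text{ on }a\text{ words}}x^{2j(T)}\le2^{a-2}(1+x)^{a-2}.\tag{4}$$

We have $j\le N_2\le2c$. For $0<x\le1$, combining (2), (3) and (4) gives

$$\frac{H(\mu)}n\le1+\log(1+x)+\Big(4B(\mu)+\frac8n\Big)\log\frac1x.\tag{5}$$

Taking $x=4\beta/(1-4\beta)$, or letting $x\to0$ if $\beta=0$, gives $h(\beta)\le1+H_2(4\beta)$.

**Part 2: the sharp upper bound.** We first express $c$ in terms of forks. Let

$$t(a)=\sum_{r:\,2^r>a}2^{-r}=2^{-\lfloor\log a\rfloor},\qquad \varphi(a,b)=1-t(a)-t(b)+t(a+b-1).$$

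For a tree on $a\ge2$ words, put $\psi(T)=c(T)+t(a-1)-1$. Then $\psi\le c$.

A proper constituent of length $a$ contributes $t(a-1)-t(a)$ to $c$. Substitution therefore shows the following.

- The two-word tree has $\psi=0$.
- Attaching a single word at the root leaves $\psi$ unchanged.
- Joining trees $T_1,T_2$ on $a,b\ge2$ words gives $\psi=\psi(T_1)+\psi(T_2)+\varphi(a,b)$.

Moreover, $\varphi(a,b)\ge1/4$. If $a,b\in\{2,3\}$, then $\varphi(a,b)\ge t(5)=1/4$. Otherwise $t(a)+t(b)\le3/4$. Hence $\psi\ge j/4$.

Fix $\eta>0$. For small $y>0$, set

$$z=\tfrac12-(1+\eta)y,\qquad v_a=z^a\sum_{T\text{ on }a\text{ words}}y^{2\psi(T)},\qquad V_M=\sum_{a=2}^Mv_a.$$

We have $v_2,v_3\le1/4$. By $\psi\ge j/4$ and (4) with $x=y^{1/4}$,

$$v_a\le\tfrac14(1+y^{1/4})^a<1\qquad\text{for }a\le y^{-1/4}.$$

We claim that, if $y$ is small enough, then $V_M\le1/(2y)$ for all $M$. This is clear for $M=2$. Assume it for $M$. Decomposing trees at the root gives

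$$V_{M+1}\le z^2+2zV_M+\sum_{a,b=2}^My^{2\varphi(a,b)}v_av_b.\tag{6}$$

Let $R=\sum_{a=4}^Mv_ay^{-2t(a)}$. Split this sum at $a=y^{-1/4}$, using $t(a)\le1/4$ below that point and $t(a)\le2/a$ above it. Then

$$yR\le y\Big(y^{-3/4}+y^{-4y^{1/4}}V_M\Big)\le\tfrac12+o(1)$$

as $y\to0$, uniformly in $M$.

The double sum in (6) has three parts.

- Terms with $a,b\le3$ total at most $y^{1/2}/4$.
- If $a\le3<b$, then $y^{2\varphi(a,b)}\le y^{1-2t(b)}$. These terms and their mirror images total at most $2(v_2+v_3)yR\le yR$.
- If $a,b\ge4$, then $y^{2\varphi(a,b)}\le y^{2-2t(a)-2t(b)}$. These terms total at most $(yR)^2$.

Therefore

$$V_{M+1}\le\frac14+\Big(\frac1{2y}-1-\eta\Big)+\frac12+\frac14+o(1)\le\frac1{2y},$$

which proves the claim.

In particular, the weights $y^{2\psi(T)}$ of the $n$-word trees sum to at most $z^{-n}/(2y)$. By (2), (3) and $\psi\le c$,

$$h(\beta)\le\log\frac1z+2\beta\log\frac1y.$$

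For small $\beta$, take $y=\beta$. The right side becomes

$$1+2\beta\log(e/\beta)+2\eta\beta\log e+O(\beta^2).$$

Since $\eta$ was arbitrary, this is the required upper bound.

**Part 3: the matching construction.** Fix a small $\beta>0$. Let $J=\lfloor\beta n/2\rfloor$ and $m=n-9J-4$. A *skeleton* is an ordered rooted tree with $J$ binary nodes, $J+1$ leaves, and unary nodes of three kinds: $m$ of kind 1, $J$ of kind 2, and $J$ of kind 3.

Replace each leaf by one of the four fork-free trees on four words. At each unary node of kind $r$, add an $r$-word tree as a second child, on either side. This can be done in 2, 2 and 4 ways for the three kinds. The result has $4(J+1)+m+2J+3J=n$ words. Different choices give different trees, because the skeleton nodes are exactly the constituents with at least four words.

Counting skeletons in preorder, as in Part 1, shows that this family has

$$\frac{(m+4J)!}{m!\,(J!)^3\,(J+1)!}\;2^m\,2^J\,4^J\,4^{J+1}$$

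members. Put $\delta=\beta/2$. By Stirling's formula, the logarithm of this number divided by $n$ tends to

$$(1-5\delta)\log(1-5\delta)-(1-9\delta)\log(1-9\delta)-4\delta\log\delta+1-4\delta.$$

This equals $1+2\beta\log(e/\beta)+O(\beta^2)$.

Let $\mu_n$ be the law of a uniformly random member of the family after a uniformly random rotation. By concavity, the rotation does not decrease entropy. It remains to bound the bias.

Every member has $N_2=3J+1$ and $N_3=2J+1$. For $\ell\ge4$ it has $N_\ell\le J+1$, since constituents of that length are disjoint and each contains a skeleton leaf. Also $N_\ell\le1$ for $\ell>n/2$. By (1), for large $n$,

$$(n+1)\,\mu_n[S]\le\begin{cases}3J+2,&|S|=2,\\2J+2,&|S|=3,\\J+2,&4\le|S|\le n-3.\end{cases}$$

A gold tree $G$ has at most two longer proper constituents. It also satisfies $2N_2(G)+N_3(G)\le n$, because the left side counts the words whose parent has length two or three. Hence

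$$(n-2)F_{\mu_n}(G)\le\frac{(J+2)(n-2)+J\big(2N_2(G)+N_3(G)\big)}{n+1}+2\le2J+4.$$

Thus $\limsup_nB(\mu_n)\le\beta$. ∎

### B.5 Proof of Proposition 4

Let $p(\ell)$ be the probability that a given interior span of length $\ell$ is a constituent. For $m\ge2$, let $D_m$ be the probability that the largest of $m$ consecutive scores is the first or the last. Then $D_2=1$.

An interior span is a constituent when its left boundary beats all its inner gaps and its right boundary does too. The probabilities of these two events sum to $D_\ell$, and their union has probability $D_{\ell+1}$. Therefore

$$p(\ell)=D_\ell-D_{\ell+1}.\tag{7}$$

Write $p_*(\ell)=(k+1)/\big((k+\ell-1)(k+\ell)\big)$.

**Part 1: lower bound.** Arrange $k+m-1$ independent copies of $\xi_1$ on a circle, and apply $f$ to each of the $k+m-1$ cyclic windows. Any run of $m$ consecutive scores has the same law as $(s_1,\dots,s_m)$, and so has no ties.

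Choose a highest score on the circle. It lies strictly inside $m-2$ of the runs and is the maximum of each. Taking expectations gives

$$1-D_m\ge\frac{m-2}{k+m-1}.$$

By (7), for every $L\ge2$,

$$\sum_{\ell=2}^Lp(\ell)\ge\frac{L-1}{k+L}=\sum_{\ell=2}^Lp_*(\ell).\tag{8}$$

Now draw the gold tree from the gap parser with uniformly ordered scores. It contains an interior span of length $\ell$ with probability $g(\ell)=2/(\ell(\ell+1))$. There are $n-\ell-1$ such spans. Averaging over the gold tree, and using the first bound of Lemma 1, gives

$$\liminf_nB(\mu_n)\ge\sum_{\ell\ge2}g(\ell)p(\ell).$$

Since $g$ decreases to $0$, summation by parts and (8) show that this is at least $\sum_\ell g(\ell)p_*(\ell)=b_k$.

Finally, $\sum_\ell g(\ell)=1$, while $kp_*(\ell)\le1$ and $kp_*(\ell)\to1$ for each $\ell$. So $kb_k\to1$ by dominated convergence.

**Part 2: construction.** Let the $\xi_i$ be uniform on $[0,1]$, and for $\delta>0$ put

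$$f(x_1,\dots,x_k)=\max_r x_r+\delta\cdot\arg\max_r x_r.$$

The scores are almost surely distinct, since two windows with the same maximum hold it in different positions.

Fix distinct values $\xi_1,\dots,\xi_{k+m-1}$. For small enough $\delta$, the largest of $s_1,\dots,s_m$ belongs to the leftmost window containing the largest of these values. It is $s_1$ if that value is among the first $k$, and $s_m$ if it is the last. Thus $D_m\to(k+1)/(k+m-1)$ as $\delta\to0$. By (7),

$$p(\ell)\to p_*(\ell)\le\frac1{k+2}.$$

Long spans can be handled uniformly in $\delta$. A proper constituent of length $\ell$ has a bounding gap that beats the inner gaps at distances $k,2k,\dots$ from it. These $\lceil\ell/k\rceil$ scores are i.i.d., so the span has probability at most $k/\ell$. This is at most $1/(k+2)$ once $\ell\ge k(k+2)$.

Choose $\delta$ so that $p(\ell)\le1/(k+2)+\varepsilon$ for all shorter lengths. Then every proper span has probability at most $1/(k+2)+\varepsilon$, apart from at most $2k(k+2)$ spans at the edges. The bound on the bias follows. ∎

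### B.6 Proof of Proposition 5

**Part 1: the chart decoder.** Fix a triangulation $T$. Its triangles are the nodes of a dual tree, whose $n-2$ edges are the diagonals of $T$.

These edges contain $\lfloor(n-2)/2\rfloor$ disjoint pairs of adjacent edges. To find them, root the dual tree and take a deepest leaf. Remove its edge together with a sibling edge if there is one, and otherwise with the edge above its parent. Repeat while at least two edges remain.

Each pair joins three triangles into a pentagon. If $T$ is optimal, it must use the best of the five triangulations of that pentagon. This event depends only on the scores of the pentagon's five diagonals. Ties have probability zero, so by symmetry the event has probability $1/5$.

Each of those five diagonals equals or crosses a member of the pair, and equals or crosses no other diagonal of $T$. Different pentagons therefore have no diagonal in common, and the events are independent. Hence

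$$\mu_n(T)\le5^{-\lfloor(n-2)/2\rfloor}\qquad\text{for every }T,$$

and $\liminf_nH(\mu_n)/n\ge\frac12\log5$. Inequality (5) with $x=1/50$ now gives

$$\liminf_nB(\mu_n)\ge\frac{\frac12\log5-1-\log1.02}{4\log50}>0.0058.$$

**Part 2: the top-down decoder.** Choose a threshold that a score exceeds with probability $\varepsilon=2^{-20}$, and call a span *high* if its score exceeds it. Call a multiword span *barren* if it has no split into two high spans. Different splits of a span use different scores, so a span of length $\ell$ is barren with probability $(1-\varepsilon^2)^{\ell-1}$.

Fix an absolute constant $L$ with

$$\sum_{\ell>L}(1-\varepsilon^2)^{\ell-1}\le\tfrac14.$$

The expected number of barren spans longer than $L$ is then at most $n/4$.

Every multiword constituent of the output that is not barren has a high child, since two high spans outscore two that are not high. There are at most $4^n$ trees, each with fewer than $2n$ nodes. So the probability that some tree has $n/4$ or more high nodes is at most

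$$4^n\,2^{2n}\,\varepsilon^{n/4}=2^{-n}.$$

The output therefore has, in expectation, at most $n/2+o(1)$ constituents longer than $L$. It follows that $\mathbb E\sum_{\ell=2}^LN_\ell\ge n/2-O(1)$.

Constituents of equal length $\ell\ge2$ are disjoint, and each contains a two-word constituent. Thus $N_\ell\le N_2\le2c$, and $\mathbb E\,c\ge n/(4L)-O(1)$. By (2), we may take $c_0=1/(4L)$. ∎
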